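# The Complexity of Approximating Observer-Aware MDPs with Many Types

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Observer-Aware Markov Decision Process (OAMDP), rewards depend on a Bayesian observer's belief about the agent's type. Existing approximation guarantees take time exponential in either the number of types or the horizon. We remove both dependences at once. The governing parameter is the *evidence budget* $B$, the largest expected discounted amount of log-likelihood-ratio evidence that the agent can generate. We compute an $\epsilon$-optimal policy in time $n^{O(1+B^2(1+B)/\epsilon^2)}$ on inputs of length $n$. The contraction condition used to analyze grid-based value iteration implies $B<1$, so that regime has a polynomial-time approximation scheme. We also prove matching lower bounds. Under Gap-ETH, the optimal exponent is $\Theta(B^3/\epsilon^2)$ once $B$ exceeds a constant multiple of $\log(1/\epsilon)$, even for a Boltzmann observer and the standard legibility reward. In the same range, and with no complexity assumption, the worst-case size of the smallest $\epsilon$-optimal controller is $n^{\Theta(B^3/\epsilon^2)}$.

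## 1 INTRODUCTION

A delivery robot that drifts to one side of a corridor tells bystanders something about its destination. It may also reveal how heavy its load is and whether it has noticed them. A robot that wants to be understood must plan for all of these inferences together. The Observer-Aware Markov Decision Process (OAMDP) [Miura and Zilberstein, 2021] represents each combination of such hypotheses as a *type* and rewards the agent according to the observer's belief over types. A few attributes already produce many types.

Miura, Buffet, and Zilberstein [2024] gave the first approximation algorithms for OAMDPs by placing a grid on the belief simplex. Their error bound requires a Lipschitz value function. They establish this property when $\gamma L_p<1$, where $\gamma$ is the discount factor and $L_p$ is the Lipschitz constant of the belief update. Even then, the grid grows exponentially with the number of types. Tree search avoids that growth, but its guarantees are exponential in the horizon. The known PSPACE-hardness proof uses discontinuous rewards, so it does not say whether either cost is necessary for objectives such as legibility.

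This paper shows that the cost of approximation is controlled by the amount of evidence that the agent can show the observer. We call this amount the evidence budget $B$. The condition $\gamma L_p<1$ implies $B<1$ (Proposition 1). Our results are as follows.

- **An approximation scheme.** An agent can act $\epsilon$-optimally while remembering only $O(B^2(1+B)/\epsilon^2)$ randomly selected transitions. For fixed $B$ and $\epsilon$, planning therefore takes polynomial time for any number of types and any discount factor (Theorem 1). The method extends to undiscounted problems (Proposition 2).
- **Optimality of its running time.** Under Gap-ETH, its exponent is optimal up to a constant factor for constant budgets and for budgets above a constant multiple of $\log(1/\epsilon)$. Between these ranges, it is optimal up to a factor $O(\log(1/\epsilon))$ (Theorem 2).
- **Optimality of its memory.** For the larger budgets, the same exponent is unconditionally necessary for the size of a near-optimal controller (Theorem 3).

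Estimating one log-likelihood of size $B$ to accuracy $\epsilon$ takes about $B^2/\epsilon^2$ samples. The third factor of $B$ arises because an observer-aware agent chooses the evidence. It can steer the observer toward a set of types of prior mass about $e^{-B}$, and the estimate must remain accurate there.

## 2 BACKGROUND AND NOTATION

### 2.1 OBSERVER-AWARE MDPS

An OAMDP is a tuple $\langle S,A,T,\gamma,d_0,\Theta,b_0,\tau,R\rangle$. Its first five components are the states, actions, transition probabilities, discount factor $\gamma\in(0,1)$, and initial distribution of a finite MDP. The observer has a prior $b_0$ on a finite set $\Theta$ of types. On seeing the transition $o_t=(s_t,a_t,s_{t+1})$, it updates its belief by

$$b_{t+1}(\theta)\propto b_t(\theta)\,\tau(o_t\mid\theta).$$

A *Boltzmann observer* uses $\tau(s,a,s'\mid\theta)=T(s,a,s')\pi_\theta(a\mid s)$. Here $\pi_\theta(a\mid s)\propto\exp(\beta Q^*_\theta(s,a))$, and $Q^*_\theta$ is the optimal action value for a reward function $R_\theta$.

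Policies may be randomized and history-dependent. We use the normalized value

$$J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^tR(s_t,a_t,b_t),\qquad J^*=\sup_\pi J(\pi).$$

A policy is *$\epsilon$-optimal* if $J(\pi)\ge J^*-\epsilon$. A *controller* is a policy with finitely many memory states. It chooses actions from its memory and the domain state, and it updates its memory from each transition. Both rules may be randomized.

Write $\mathrm{TV}(b,b')=\frac12\|b-b'\|_1$. We make two assumptions.

- **A1.** $\tau(o\mid\theta)>0$ for all types $\theta$ and all transitions $o$ that are possible under $T$.
- **A2.** $R$ takes values in $[0,1]$, is 1-Lipschitz in the belief with respect to TV, and can be evaluated to any requested number of bits in polynomial time.

Boltzmann observers satisfy A1. The normalization in A2 only rescales $\epsilon$. Since $\|b-b'\|_\infty\le\mathrm{TV}(b,b')$, it covers the Lipschitz rewards of Miura et al. [2024]. Probabilities are given as explicit rational tables. We write $n$ for the length of the input, including the parameters $\epsilon$ and $B$.

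### 2.2 OASSPS

An observer-aware stochastic shortest path problem (OASSP) has the same dynamics, absorbing goal states, and costs $C(s,a,b)$. The objective is to minimize the expected undiscounted cost of reaching a goal.

### 2.3 GAP-ETH

We use the Gap Exponential Time Hypothesis [Dinur, 2016; Manurangsi and Raghavendra, 2017] in its standard bounded-occurrence form (see Manurangsi [2020]).

**Gap-ETH.** *There are constants $\delta_0\in(0,1)$ and $D\in\mathbb N$ for which the following problem cannot be solved in time $O(2^{\delta_0m})$. The input is a 3-CNF formula with $m$ clauses, each variable occurring in at most $D$ of them. The task is to distinguish satisfiable formulas (YES) from those in which every assignment violates at least $\delta_0m$ clauses (NO).*

## 3 PROPERTIES OF BAYESIAN OBSERVERS

### 3.1 THE EVIDENCE BUDGET

**Definition.** The *evidence* of a possible transition $o$ and the *evidence budget* of an OAMDP are

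$$\eta(o)=\max_{\theta,\theta'}\ln\frac{\tau(o\mid\theta)}{\tau(o\mid\theta')},\qquad B^*=\max_s\sup_\pi\mathbb E_\pi\Big[\sum_{t\ge0}\gamma^{t+1}\eta(o_t)\,\Big|\,s_0=s\Big].$$

The budget is the value of an ordinary MDP, so it can be approximated in polynomial time. Throughout, $B$ is a positive rational with $B\ge B^*$. With $\eta_{\max}=\max_o\eta(o)$, we have $B^*\le\gamma\eta_{\max}/(1-\gamma)$. The budget can be much smaller when informative transitions are rare.

**Proposition 1.** *If belief updates are $L_p$-Lipschitz in $\|\cdot\|_\infty$ and $\gamma L_p<1$, then $B^*<1$.*

*Proof.* Compare the point mass on $\theta$ with the belief obtained by moving mass $u$ to $\theta'$. As $u\to0$, observing $o$ multiplies their distance by $\tau(o\mid\theta')/\tau(o\mid\theta)$. Hence $\eta_{\max}\le\ln L_p<\ln(1/\gamma)\le(1-\gamma)/\gamma$. □

### 3.2 PERTURBING A BELIEF

Errors in log-likelihoods need to be small only on the types that are currently plausible.

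**Lemma 1.** *If $q'(\theta)\propto q(\theta)e^{f(\theta)}$, then*

$$\mathrm{TV}(q,q')\le\max\{\mathbb E_q|f|,\ \mathbb E_{q'}|f|\},\qquad \mathrm{KL}(q'\|q)\le\max f-\min f.$$

*Proof.* Let $Z=\mathbb E_qe^f$. If $Z\le1$, then

$$\mathrm{TV}(q,q')=\mathbb E_q(1-e^f/Z)_+\le\mathbb E_q(1-e^f)_+\le\mathbb E_q|f|.$$

If $Z>1$, exchange $q$ and $q'$ and replace $f$ by $-f$. Finally, $\mathrm{KL}(q'\|q)=\mathbb E_{q'}f-\ln Z\le\max f-\min f$. □

## 4 APPROXIMATION ALGORITHMS

### 4.1 PLANNING WITH SKETCHES FOR OAMDPS

Our algorithm, Sketch-DP, replaces the observer by one who overlooks most transitions and compensates by overweighting those it notices. Given a rational tolerance $\alpha>0$, let $F$ be the least nonnegative integer with $4^{-F}B\le\alpha$. For $0\le j<F$, set

$$I=1+\lceil\min\{B,\log_2|\Theta|\}\rceil,\qquad h_j=\frac{2^j\alpha^2}{2IB},\qquad k_j=\Big\lceil\frac{12B}{h_j}\Big\rceil.$$

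For each $o$ with $\eta(o)>0$, fix a positive integer weight satisfying

$$\frac{h_j}{3\eta(o)}\le w_j(o)\le\max\Big\{1,\frac{h_j}{\eta(o)}\Big\}.\tag{1}$$

To find one, approximate $h_j/\eta(o)$ from below within a factor $2/3$, round down, and take the maximum with 1.

A *sketch* is a list of transitions. It starts empty, in stage 0. In stage $j<F$, a transition $o$ with $\eta(o)>0$ is appended with probability $1/w_j(o)$, using a fresh coin, and receives weight $w_j(o)$. After $k_j$ additions, the sketch enters stage $j+1$. In stage $F$ it never changes. The list determines its own stage and weights, and it defines the belief

$$\hat b(\theta)\propto b_0(\theta)\prod_{o\text{ in the sketch}}\tau(o\mid\theta)^{\mathrm{weight}(o)}.$$

If $F\ge1$, then $F\le4^{F-1}<B/\alpha$. In all cases, the length of a sketch is therefore at most

$$k=\sum_{j<F}k_j\le\frac{48IB^2}{\alpha^2}+F\le\frac{49IB^2}{\alpha^2}.\tag{2}$$

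**Algorithm 1: Sketch-DP**

1. Build the finite MDP on pairs (domain state, sketch). Its transitions combine $T$ with the sampling rule.
2. Give it the rewards $R(s,a,\hat b)$, rounded to within $\alpha$.
3. Solve it exactly by linear programming.
4. Execute its optimal policy, using the sketch as memory.

#### Theoretical Guarantees

The planner sees the sketch, so its actions may depend on the sampling errors. The next lemma allows this. Let $\mathcal H_t$ be the history up to $s_t$, including all earlier coins.

**Lemma 2.** *Fix any policy, which may depend on past coins. Let $\zeta$ be an almost surely finite time that is either a stopping time or independent of the process. Suppose that, for every $t$,*

$$\mathbb E\Big[\sum_{t\le u<\zeta}\eta(o_u)\,\Big|\,\mathcal H_t,\ \zeta\ge t\Big]\le B.\tag{3}$$

*Then $\mathbb E\,\mathrm{TV}(b_\zeta,\hat b_\zeta)\le5\alpha$.*

*Proof.* See Appendix A.1. □

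**Theorem 1.** *Under A1–A2, Sketch-DP with $\alpha=\epsilon/12$ computes an $\epsilon$-optimal controller and estimates $J^*$ within $\epsilon$. The computation is deterministic. Its running time and the number of memory states are at most*

$$n^{O\left(1+B^2(1+\min\{B,\ \log|\Theta|\})/\epsilon^2\right)}.$$

*Proof.* Take $\zeta$ independent of the process with $\Pr(\zeta=t)=(1-\gamma)\gamma^t$. Then $J(\pi)=\mathbb E\,R(s_\zeta,a_\zeta,b_\zeta)$, and (3) follows from $B\ge B^*$.

Let $\hat J(\pi)$ be the normalized value of $\pi$ in the sketch MDP. Lemma 2 and A2 give $|J(\pi)-\hat J(\pi)|\le6\alpha$ for every policy. The coins are only internal randomization, so the supremum of $J$ over these policies is still $J^*$. The two optimal values thus differ by at most $6\alpha$, and a maximizer of $\hat J$ loses at most $12\alpha$ in $J$.

There are at most $(n+1)^k$ sketches. Each reward can be computed to the required precision in time polynomial in $n$ and $k$ by working with logarithms. Linear programming takes time polynomial in the size of the resulting MDP. Now apply (2). □

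By Proposition 1, the running time is $n^{O(1/\epsilon^2)}$ whenever $\gamma L_p<1$.

**Relationships to Grid-Based Algorithms.** For normalized error $\epsilon$, the bounds of Miura et al. [2024] call for resolution $K\ge L_r/((1-\gamma L_p)\epsilon)$, where $L_r$ is the Lipschitz constant of the reward. The grid has $\binom{K+|\Theta|-1}{K}$ points, and $K$ grows at least linearly with the horizon $1/(1-\gamma)$. Its size is therefore exponential when the horizon and the number of types grow together. For a fixed budget, neither quantity affects the bound $O(B^2(1+B)/\epsilon^2)$ on the length of a sketch.

### 4.2 PLANNING WITH SKETCHES FOR OASSPS

For undiscounted problems, Miura et al. [2024] prove convergence to the optimum of the discretized model. Lemma 2 gives a guarantee relative to the true optimum.

**Proposition 2.** *Consider an OASSP satisfying A1 whose costs satisfy A2 and are at least $c_0>0$ outside the goals. Let $H$ be an integer such that some domain policy reaches a goal from every state within $c_0H$ expected steps. Let $B\ge H\eta_{\max}$ and $\epsilon\in(0,1)$. A policy whose expected cost is within $\epsilon H$ of optimal can be computed in time*

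$$n^{O\left(1+B^2I\log^2(2/\epsilon)/\epsilon^2\right)}.$$

*Proof.* See Appendix A.2. □

## 5 LOWER BOUNDS

Call an OAMDP *$B$-simple* if it satisfies A1–A2, has a Boltzmann observer, obeys the per-step bound $\eta_{\max}\le(1-\gamma)B$, and has reward

$$R(s,a,b)=R_d(s,a)+\tfrac14R_b(b).$$

Such an instance has budget at most $B$. We use two belief rewards. The *legibility* reward is $R_b(b)=b(\theta^*)$, which is one minus the TV distance from certainty in the intended type $\theta^*$. The *obfuscation* reward is $R_b(b)=1-\mathrm{TV}(b,b_0)$ for a uniform prior $b_0$.

**Theorem 2.** *Assume Gap-ETH. There are constants $c,C,\epsilon_0>0$ such that the following hold for all fixed rationals $B$ and $0<\epsilon\le\epsilon_0$.*

*(a) If $B\ge C\ln(1/\epsilon)$, no algorithm estimates $J^*$ within $\epsilon$ in time $O(n^{cB^3/\epsilon^2})$ on $B$-simple OAMDPs with the legibility reward.*

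*(b) If $B\ge C\epsilon$, no algorithm estimates $J^*$ within $\epsilon$ in time $O(n^{cB^2/\epsilon^2})$ on $B$-simple OAMDPs with deterministic transitions and the obfuscation reward.*

*Proof.* See Appendices A.3, A.4, and A.6. □

In particular, Gap-ETH rules out a fully polynomial approximation scheme at every fixed positive budget.

**Theorem 3.** *There are absolute constants $c,C,\epsilon_0>0$ with the following property. For $0<\epsilon\le\epsilon_0$ and $B\ge C\ln(1/\epsilon)$, there are arbitrarily large $B$-simple OAMDPs with the legibility reward in which every $\epsilon$-optimal controller has at least $n^{cB^3/\epsilon^2}$ memory states.*

*Proof.* See Appendix A.5. □

Both cubic bounds use the observer as a storage device. A sequence of faint signals writes $\Theta(B^3\epsilon^{-2}\log n)$ numbers into its belief. The environment then directs the observer's attention to a random linear projection of those numbers. Finally, the agent steers the belief toward the alternatives to $\theta^*$ that the earlier signals made least plausible. Its best net gain is, up to a small error, proportional to the mean square of the stored numbers. Obtaining this gain requires remembering them, and maximizing it can encode satisfiability.

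## 6 RELATED WORK

The closest work is that of Miura and Zilberstein [2021] and Miura et al. [2024], discussed above. Lepers et al. [2025] extend the model to observers with partial observability, carry over PSPACE-hardness, and apply heuristic search with pointwise bounds. Sparse sampling [Kearns et al., 2002] applies to OAMDPs but is exponential in the horizon. Golowich et al. [2022] obtain quasipolynomial planning in observable POMDPs because old observations can be forgotten. An observer of a static type gives old and new evidence equal weight, so our sketch samples the whole history.

Sparsifying a sum by sampling is Maurey's method [Pisier, 1981]. Approximating a posterior with reweighted observations is the idea of Bayesian coresets [Huggins et al., 2016]. Ben-Eliezer and Yogev [2020] and Alon et al. [2021] analyze sampling from adaptively chosen streams, and the $\log|\Theta|$ term in Theorem 1 is analogous to the former's bound for finite set systems. Our proof of Lemma 2 uses the change-of-measure argument for martingales of Seldin et al. [2012]. Here the evidence budget bounds both the sampling variance and the divergence from the prior, which removes the dependence on $|\Theta|$.

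Combining linear measurements with a choice of signs across blocks is inspired by lower bounds for privacy and sketching [Bun et al., 2014; Liberty et al., 2016]. In our setting, every query must itself be carried out by Bayesian updates, paid for from the budget, and read through the single number $b(\theta^*)$. Theorem 2(b) amplifies violations in the spirit of the discrepancy hardness proof of Charikar et al. [2011]. Grouping clauses into large symbols is standard in Gap-ETH reductions (see Manurangsi [2020]).

## 7 CONCLUSION

At a fixed evidence budget and accuracy, observer-aware planning takes polynomial time for any number of types and any horizon. For budgets above a constant multiple of $\log(1/\epsilon)$, the exponent $\Theta(B^3/\epsilon^2)$ is optimal for controller size and, under Gap-ETH, for running time. A gap of at most $O(\log(1/\epsilon))$ in the time exponent remains when $1\ll B\ll\log(1/\epsilon)$. These are worst-case results with large constants, and we have not evaluated Sketch-DP experimentally.

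## A PROOFS

### A.1 PROOF OF LEMMA 2

Let $j(t)$ be the stage in which $o_t$ is processed. Define

$$X_j=\sum_{t<\zeta:\ j(t)=j}\eta(o_t),\qquad E_j=\{j(\zeta)\ge j\}.$$

**Late stages are unlikely.** Split $E_j$ according to the time at which stage $j$ begins. Then (3) gives $\mathbb EX_j\le B\Pr(E_j)$. For $j<F$, (1) bounds the expected number of additions in stage $j$ before time $\zeta$ by $3\mathbb EX_j/h_j$. The event $E_{j+1}$ requires $k_j$ additions, so Markov's inequality gives $\Pr(E_{j+1})\le\Pr(E_j)/4$. Hence $\mathbb EX_j\le4^{-j}B$. Setting $U=\sum_{j<F}h_jX_j$, we obtain

$$\mathbb EX_F\le\alpha,\qquad \mathbb EU\le\alpha^2/I.\tag{4}$$

**The sampling error is a martingale.** Put

$$\ell_t(\theta)=\ln\tau(o_t\mid\theta)-\min_{\theta'}\ln\tau(o_t\mid\theta')\in[0,\eta(o_t)].$$

Let $\xi_t$ indicate that $o_t$ is kept, and let $w_t=w_{j(t)}(o_t)$. Summing over the times $t<\zeta$ with $j(t)<F$ and $\eta(o_t)>0$, define

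$$x=\sum_t\ell_t,\qquad \hat x=\sum_tw_t\xi_t\ell_t,\qquad N=\hat x-x.$$

Let $\tilde b\propto b_0e^x$, so that $\hat b_\zeta\propto\tilde b\,e^N$. The true belief $b_\zeta$ is proportional to $\tilde b\,e^f$ for a function $f$ with values in $[0,X_F]$. By Lemma 1 and (4),

$$\mathbb E\,\mathrm{TV}(b_\zeta,\tilde b)\le\alpha.\tag{5}$$

Fix $\theta$ and condition on $\mathcal H_t$ and $o_t$. The increment $(w_t\xi_t-1)\ell_t(\theta)$ has mean zero and vanishes if $w_t=1$. Otherwise (1) bounds its absolute value by $h_{j(t)}$ and its variance $(w_t-1)\ell_t(\theta)^2$ by $h_{j(t)}\eta(o_t)$.

Set $\lambda=I/\alpha$. For $j<F$ we have $\lambda h_j=2^j\alpha/(2B)<1$. Since $e^y\le1+y+y^2$ on $[-1,1]$, the running versions of $\exp(\pm\lambda N(\theta)-\lambda^2U)$ are nonnegative supermartingales starting at 1. For either kind of time $\zeta$, it follows that

$$\mathbb E\exp\big(\lambda|N(\theta)|-\lambda^2U\big)\le2.\tag{6}$$

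**The error is small on plausible types.** We use the Donsker–Varadhan inequality $\mathbb E_qg\le\mathrm{KL}(q\|\nu)+\ln\mathbb E_\nu e^g$. Apply it on each run with $g=\lambda|N|-\lambda^2U$, a fixed distribution $\nu$, and a belief $q$ that may depend on the run. Jensen's inequality and (6) give

$$\mathbb E\big[\mathbb E_q|N|\big]\le\frac{\mathbb E\,\mathrm{KL}(q\|\nu)+\ln2}{\lambda}+\lambda\,\mathbb EU.\tag{7}$$

If $B\le\log_2|\Theta|$, take $\nu=b_0$. By Lemma 1, the divergences of $\tilde b$ and $\hat b_\zeta$ from $b_0$ are at most $\sum_t\eta(o_t)$ and $\sum_tw_t\xi_t\eta(o_t)$, respectively. Both sums have expectation at most $B$. If $B>\log_2|\Theta|$, take $\nu$ uniform, so that every divergence is at most $\ln|\Theta|$.

In both cases, the right side of (7) is at most $I/\lambda+\lambda\alpha^2/I=2\alpha$ for $q=\tilde b$ and for $q=\hat b_\zeta$. Lemma 1 now gives $\mathbb E\,\mathrm{TV}(\tilde b,\hat b_\zeta)\le4\alpha$. Adding (5) completes the proof. □

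### A.2 PROOF OF PROPOSITION 2

Let $i=\lceil\log_2(4/\epsilon)\rceil$ and $\alpha=\epsilon/(48i)$. Build the sketch model with costs rounded to within $\alpha$ and kept in $[c_0,1]$. This is a finite shortest path problem with positive costs and a proper policy, so linear programming solves it. The original problem also has an optimal stationary policy, since its reachable belief states are countable, its action sets are finite, and its costs are nonnegative.

Consider an optimal stationary policy of either model, and let $\zeta_G$ be its goal time. After any history, its expected remaining cost in its own model is at most $c_0H$. Its expected remaining time is therefore at most $H$. Repeated use of Markov's inequality gives $\Pr(\zeta_G>2Hi)\le2^{-i}$, and hence $\mathbb E(\zeta_G-2Hi)_+\le2^{-i}H$.

Condition (3) holds for $\zeta=\min\{t,\zeta_G\}$ for every $t$. Applying Lemma 2 to each $t<2Hi$ shows that the policy's costs in the two models differ by at most $6\alpha\cdot2Hi+2^{-i}H\le\epsilon H/2$. Using this for both optimal policies proves the guarantee. The running time follows from (2). □

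### A.3 TOOLS FOR THE LOWER BOUNDS

For a $K\times P$ array $v$, let $q(v)$ be the mean of its squared entries. An *array system* consists of sets $U_1,\dots,U_P$ of integer $K\times P$ arrays with the following properties:

- Each $U_i$ has at most $2^K$ members.
- Each member has at most one nonzero entry per row.
- Each member, and each partial sum $u_1+\dots+u_i$ with $u_j\in U_j$, has entries in $[-2,2]$.

Its *outcomes* are the full sums $u_1+\dots+u_P$.

**Lemma 3.** *Let $\delta=\delta_0/(3D^2)$ and fix $P$. Given a Gap-ETH formula with $m\ge P$ clauses, put $K=6D\lceil m/P\rceil$, so that $KP\le12Dm$. In time $O(2^{2K})$, one can construct a number $q_0$ and two array systems whose outcomes satisfy:*

| | YES | NO |
|---|---|---|
| Plus system | $\max q=q_0$ | $\max q\le q_0-\delta$ |
| Minus system | $\min q=0$ | $\min q\ge\delta$ |

*Proof.* Split the clauses into $P$ groups of size at most $g=\lceil m/P\rceil$. A *check* is a pair of clauses together with a variable that they share. Each group touches at most $3Dg$ checks. Greedy coloring with $K=6Dg$ colors therefore ensures that checks of one color touch disjoint sets of groups. Each color has at most $P$ checks. Give those of color $r$ distinct cells in row $r$.

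A member of $U_i$ corresponds to a choice of one satisfying $\pm1$ assignment for each clause in group $i$. There are at most $7^g\le2^K$ choices. For each check, its two clauses contribute their values of the shared variable to its cell. In the minus system, the second contribution is negated. The coloring ensures that each group contributes to at most one cell per row.

Let $q_0$ be $4/(KP)$ times the number of checks. If the chosen assignments disagree on $f$ checks, the plus outcome has $q=q_0-4f/(KP)$ and the minus outcome has $q=4f/(KP)$.

In the YES case, $f=0$ is attainable. In general, at most $f$ variables receive conflicting values. Fixing these arbitrarily violates at most $Df$ clauses. In the NO case, therefore, $f\ge\delta_0m/D$ and $4f/(KP)\ge\delta$. □

**Prescribing belief updates.** We describe instances by listing *regular actions* and their rational *multipliers* $f_{s,a}:\Theta\to[1-\chi,1+\chi]$, where $\chi\le1/2$. At a state with $N_s$ regular actions, set $\pi_\theta(a\mid s)=f_{s,a}(\theta)/(2N_s)$. The remaining probability goes to a *quit* action, which leads to a sink where only quitting is possible. To obtain a common action set, let unused actions be copies of quit that share its probability equally.

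With $\tau=T\pi_\theta$, a regular action multiplies the unnormalized belief by $f_{s,a}$. Every transition, including a quit, has evidence at most

$$\ln\frac{1+\chi}{1-\chi}\le3\chi.\tag{8}$$

This is a Boltzmann observer with $\beta=1$. Indeed, the rewards $R_\theta(s,a)=\ln\big(\pi_\theta(a\mid s)/\max_{a'}\pi_\theta(a'\mid s)\big)$ give $V^*_\theta=0$ and $Q^*_\theta=R_\theta$.

Regular actions will have $R_d\in[1/2,3/4]$, and quitting will have $R_d=0$. A regular step then earns at least $1/2$, and a quitting step earns at most $1/4$. Replacing quits by regular actions cannot hurt and needs no extra memory, so we consider only policies that never quit. Each construction ends in an absorbing state with one regular action of multiplier 1.

### A.4 PROOF OF THEOREM 2(a)

Until the last paragraph of this proof, the constants in $O(\cdot)$ are absolute.

**Parameters.** We will choose integers $Q\ge2$ and $L\ge\log_2Q$, and constants $\lambda_0\ge1$ and $p\in(0,1/2]$ with $p$ rational. Put $M=(LQ)^2$ and $P=LM$. Choose $w\in[\frac1{4M},\frac1{2M}]$ with $e^w$ rational, and set $\rho=2wL\sqrt M$. Then

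$$\frac1{2Q}\le\rho\le\frac1Q,\qquad\rho\sqrt M\le L,\qquad\frac1M\le4\rho^2.$$

Choose $\lambda\in[\lambda_0,2\lambda_0]$ with $\lambda\rho$ rational. Let $Y\subset[-\frac12,\frac12]$ be a set of $O(\lambda^2)$ rationals that contains 0 and comes within $\lambda^{-2}$ of every point of that interval.

Alon et al. [1992] show that, for any $\varphi\in(0,1)$, there is a multiset of $O((M/\varphi)^2)$ vectors in $\{\pm1\}^M$ on which every nonempty product of distinct coordinates has mean at most $\varphi$ in absolute value. Let $\Sigma$ be such a multiset for $\varphi=8^{-L}M^{-3}$, with repeated vectors treated as distinct elements. Since $\log_2M\le4L$, we have $\log|\Sigma|=O(L)$.

Index the $P$ columns by $(l,j)\in[L]\times[M]$. For any real array $v$ with entries in $[-2,2]$, define

$$z_{r,l}(\sigma)=\frac1{2\sqrt M}\sum_{j=1}^M\sigma_j\,v_{r,(l,j)}.$$

Write $\langle\cdot\rangle$ for the average over $(r,l)\in[K]\times[L]$. For $\sigma$ uniform on $\Sigma$,

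$$|\mathbb Ez_{r,l}|\le\frac1M,\qquad\Big|\mathbb E\langle z^2\rangle-\frac{q(v)}4\Big|\le\frac1M,\qquad\mathbb Ez_{r,l}^4\le4,\qquad\mathbb E\cosh(2\rho z_{r,l})\le1+8\rho^2.\tag{9}$$

To verify this, first take independent uniform signs. Then $\mathbb Ez_{r,l}=0$, $\mathbb E\langle z^2\rangle=q(v)/4$, $\mathbb Ez_{r,l}^4\le3$, and $\mathbb E\cosh(2\rho z_{r,l})\le e^{2\rho^2}\le1+4\rho^2$. The coefficients of $z_{r,l}$ have absolute sum at most $\sqrt M$. Passing to $\Sigma$ therefore changes its $d$th moment by at most $\varphi M^{d/2}$. By the power series of $\cosh$, it changes the last expectation by at most $\varphi e^{2\rho\sqrt M}\le1/M$.

**The instance.** The types are $\theta^*$ and the *decoys* $(r,\sigma,\omega)\in[K]\times\Sigma\times\{\pm1\}^L$. The prior gives $\theta^*$ mass $1/2$ and is uniform on the decoys. Every multiplier equals 1 on $\theta^*$. A run has three phases.

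1. *Writing.* At step $i=1,\dots,P$, the agent chooses $u\in U_i$ from the plus system. The decoy multiplier is
$$\exp\Big(-w\sum_{l,j}\omega_l\sigma_j\,u_{r,(l,j)}\Big).$$
The state records only the step number, so this phase ends in a single state $s^\circ$.

2. *Focusing.* From $s^\circ$, one step of multiplier 1 draws a uniform $\sigma^*\in\Sigma$, which the state records. Let $\nu_i$ be the distribution on $\Sigma$ with relative weight $\min\{(1+1/M)^i,\ 1+|\Sigma|\}$ on $\sigma^*$ and 1 elsewhere. For $i=1,\dots,M\lceil\log_2(1+|\Sigma|)\rceil$, the only regular action has decoy multiplier $\nu_i(\sigma)/\nu_{i-1}(\sigma)$. The last $\nu_i$ is the equal mixture of the uniform distribution and the point mass on $\sigma^*$.

3. *Steering.* There are $L$ blocks of $M$ steps. The first action of block $l$ chooses $(y_{r,l})_{r\le K}\in Y^K$, which the state records during that block. Step $i$ of the block has decoy multiplier
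$$\frac{1+(i/M)\,y_{r,l}\,\omega_l}{1+((i-1)/M)\,y_{r,l}\,\omega_l}.$$

Each array $u$ has at most one nonzero entry per row, so writing multipliers lie in $[e^{-1/M},e^{1/M}]$. The other multipliers lie within $1/M$ of 1. We may thus take $\chi=2/M$.

The phases last $t_0=O(LM)$ steps. Set $1-\gamma=p/t_0$, so that $\gamma^{t_0}\ge1-p$. By (8),

$$\eta_{\max}/(1-\gamma)=O(L/p).\tag{10}$$

Regular actions have domain reward $3/4$, except that at each time $t$ in steering block $l$ we subtract the charge

$$\frac{\lambda\rho}{32\,LM(1-\gamma)\gamma^t}\cdot\frac1K\sum_ry_{r,l}^2.$$

Each charge is $O(\lambda\rho/p)$. Together, the charges reduce the normalized return by exactly $(\lambda\rho/32)\langle y^2\rangle$.

**The belief.** At any time, define $z$ from the sum of the arrays written so far, and put

$$x(r,\sigma,\omega)=\frac\rho L\sum_l\omega_l\,z_{r,l}(\sigma).$$

Multiplying the updates gives $b_t(\theta^*)=1/(1+Z)$, where $Z=\mathbb E_\mu e^{-x}$ for the following distribution $\mu$ on decoys. The row $r$ is uniform. Independently, $\sigma$ has the current law $\nu_i$, which is uniform before focusing. Given these, the signs $\omega_l$ are independent, with means $y_{r,l}$ times the completed fraction of block $l$.

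We use the identity

$$\frac1{1+Z}=\frac12+\frac{1-Z}4+\frac{(1-Z)^2}{4(1+Z)}.$$

For every real $x$, we have $0\le e^{-x}-1+x\le\frac12(\cosh2x-1)$ and $(1-e^{-x})^2\le2(\cosh2x-1)$. Jensen's inequality and the convexity of $\cosh$ now give

$$\Big|b_t(\theta^*)-\frac12-\frac14\mathbb E_\mu x\Big|\le\mathbb E_\mu(\cosh2x-1)\le\mathbb E_\mu\frac1L\sum_l\big(\cosh(2\rho z_{r,l}(\sigma))-1\big).\tag{11}$$

The final expression does not depend on $y$. The written array is independent of $\sigma^*$, and averaging any $\nu_i$ over $\sigma^*$ gives the uniform distribution. By (9), the expectation of (11) over the run is at most $8\rho^2$ under every policy. The same averaging shows that $\mathbb E|\mathbb E_\mu x|=O(\rho)$ at all times. For $t\ge t_0$,

$$\mathbb E_\mu x=\frac\rho2\langle y\,z(\sigma^*)\rangle+O(\rho/M).$$

The times before $t_0$ have total normalized discount weight at most $p$. Consequently, every policy that never quits satisfies

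$$J(\pi)=\frac78+\frac\rho{32}\Big(\mathbb E\big\langle y\,z(\sigma^*)-\lambda y^2\big\rangle+O(p+\rho)\Big).\tag{12}$$

**Optimal steering.** We have

$$yz-\lambda y^2=\frac{z^2}{4\lambda}-\lambda\Big(y-\frac z{2\lambda}\Big)^2.\tag{13}$$

If $|z|\le\lambda$, some $y\in Y$ makes the subtracted term at most $\lambda^{-3}$. Otherwise $y=0$ makes it at most $z^4/(4\lambda^3)$. By (9), its expected minimum is at most $2\lambda^{-3}$.

Put $G=\rho/(512\lambda)$. Equations (9), (12), and (13) show that the best value among policies writing a given outcome $v$ is

$$\frac78+G\big(q(v)+O(\lambda^{-2}+\lambda p+\lambda\rho)\big).\tag{14}$$

**Choosing the parameters.** Choose $\lambda_0$ large, then $p$ small, and then $Q_0$ large, all depending only on $\delta$. We can thereby ensure that, for $Q\ge Q_0$, the error term inside the parentheses in (14) is at most $\delta/4$ in absolute value and each charge is at most $1/4$.

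Set $Q=\lfloor c_1/\epsilon\rfloor$, with $c_1$ small enough that $\epsilon<\delta G/4$. Set $L=\lfloor c_2B\rfloor$, with $c_2$ small enough that (10) is at most $B$. For small $\epsilon_0$ and large $C$, the hypotheses ensure $Q\ge Q_0$ and $L\ge\log_2Q$. The instance is then $B$-simple, and

$$P=L^3Q^2=\Theta(B^3/\epsilon^2).$$

By Lemma 3, a YES formula gives $J^*\ge\frac78+G(q_0-\delta/4)$, while a NO formula gives $J^*\le\frac78+G(q_0-3\delta/4)$. These bounds differ by more than $2\epsilon$.

For fixed $B$ and $\epsilon$, the instance has $O(K)$ types and $O(2^K+|Y|^K)$ states and actions. Its length and construction time are therefore $O(2^{C_0K})$, where $C_0$ depends only on $\delta$. Since $KP\le12Dm$, an $O(n^{c'P})$ algorithm for a sufficiently small constant $c'$ would decide the formula in time $O(2^{\delta_0m})$. The construction also fits within this time when $\epsilon_0$ is small, because $P$ is then large. This contradicts Gap-ETH. □

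### A.5 PROOF OF THEOREM 3

Use the construction of Appendix A.4 with $\delta=1$ and arbitrary $K$, changing only the writing phase. In round $i$, one step of multiplier 1 draws a uniform vector in $\{\pm1\}^K$. The only regular action at the next step writes that vector into column $i$, after which the state forgets it.

The run reaches $s^\circ$ with a uniformly random sign array $v$, so $q(v)=1$. We still have $t_0=O(LM)$, and (9)–(14) hold as before. Choose the parameters in the same way, with $Q_0$ and $1/p$ large enough that the error term in (15) below is also at most $1/4$. Then $\epsilon<G/4$ and $J^*\ge\frac78+\frac34G$.

Consider a controller with $W$ memory states. Let $\Xi$ be its memory at $s^\circ$, and put $\bar v=\mathbb E[v\mid\Xi]$. Given $\Xi$, the pair $(\sigma^*,y)$ is independent of $v$. Since $z$ is linear in $v$, we may replace $v$ by $\bar v$ in the expectation in (12). Equations (9) and (13) then give

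$$J(\pi)\le\tfrac78+G\big(\mathbb E\,q(\bar v)+O(\lambda p+\lambda\rho)\big)\le\tfrac78+G\big(\mathbb E\,q(\bar v)+\tfrac14\big).\tag{15}$$

An $\epsilon$-optimal controller must therefore have $\mathbb E\,q(\bar v)\ge1/4$.

Write $\mathcal I$ for mutual information in nats. Pinsker's inequality gives $\mathbb E\bar v_{r,i}^2\le2\mathcal I(v_{r,i};\Xi)$. Because the entries of $v$ are independent,

$$\frac{KP}4\le2\sum_{r,i}\mathcal I(v_{r,i};\Xi)\le2\,\mathcal I(v;\Xi)\le2\ln W.$$

Thus $W\ge e^{KP/8}$. We also have $n=O(2^{C_0K})$ for an absolute constant $C_0$, and $P=\Theta(B^3/\epsilon^2)$. For all large $K$, this gives $W\ge n^{cB^3/\epsilon^2}$. □

### A.6 PROOF OF THEOREM 2(b)

Use the minus system and the uniform prior on types $(r,\sigma)\in[K]\times\{\pm1\}^P$. There is only a writing phase. At step $i$, choosing $u\in U_i$ has multiplier $\exp(w\sum_j\sigma_ju_{r,j})$.

Put $\rho=2w\sqrt P$, which we will keep at most $1/4$. Then $\chi=4w$ is valid. Let $R_d=1/2$ on regular actions and $1-\gamma=p/P$. By (8),

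$$\eta_{\max}/(1-\gamma)\le6\rho\sqrt P/p.$$

For the current partial sum $v$, define $z(r,\sigma)=\frac1{2\sqrt P}\sum_j\sigma_jv_{r,j}$. The belief is $b_0e^{\rho z}/Z$, where $Z=\mathbb E_{b_0}e^{\rho z}$. Under $b_0$,

$$\mathbb Ez=0,\qquad\mathbb Ez^2=q(v)/4,\qquad\mathbb Ez^4\le3,\qquad1\le Z\le e^{\rho^2/2}.$$

Since $e^{\rho z}-1-\rho z\ge0$, we have $\mathbb E|e^{\rho z}-Z-\rho z|\le2(Z-1)$. It follows that

$$\mathrm{TV}(b,b_0)=\frac{\mathbb E|e^{\rho z}-Z|}{2Z}=\frac\rho2\,\mathbb E|z|+O(\rho^2).$$

Hölder's inequality gives $\mathbb E|z|\ge(\mathbb Ez^2)^{3/2}/\sqrt3\ge q(v)^{3/2}/14$.

In the YES case, the agent can finish with $v=0$, so $J^*\ge\frac34-O(p\rho)$. In the NO case,

$$J^*\le\frac34-\frac{(1-p)\rho\,\delta^{3/2}}{112}+O(\rho^2).$$

Choose $p$ small, then $C_1$ large, and then $\epsilon_0$ small, all depending only on $\delta$. These two bounds then differ by more than $2\epsilon$ whenever $\rho\in[C_1\epsilon,2C_1\epsilon]$.

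Finally, set $P=\lfloor(pB/(12C_1\epsilon))^2\rfloor$, and choose $w$ with $e^w$ rational so that $\rho$ lies in that interval. The instance is $B$-simple. For large $C$, the condition $B\ge C\epsilon$ makes $P=\Theta(B^2/\epsilon^2)$ as large as required. The last paragraph of Appendix A.4 now applies and completes the proof. □
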